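# How Far Is Out of Distribution? A Dimension-Free Formula for the Matérn Posterior Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel operator learning comes with a Gaussian process posterior variance, which Sharma et al. (2026) use to recognize out-of-distribution inputs. We determine the size of this signal once the training distribution has been sampled exhaustively. Suppose the training inputs fill a closed convex set $K$ in a Hilbert space, and let $x$ be a point of its closed affine hull at distance $\delta$ from $K$. For the Matérn kernel with shape parameter $\epsilon$ and noninteger smoothness $\nu$, the variance at $x$ is comparable to $\min\{1,\epsilon\delta^2/(\delta+w)\}^{2\nu}$, where $w$ is the Gaussian width of the part of $K$ within $2\delta$ of $x$. The constants depend only on $\nu$. In particular, they are independent of the dimension and of how thin $K$ is in the direction of $x$. The upper bound comes from one extrapolation rule that works for all radial kernels on Hilbert space. For the $C^4$ Matérn kernel and inputs with $n$ independent bounded Fourier modes following Kolmogorov's spectrum, the variance at a fixed distance from the training support is of order $n^{-35/18}$.

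**Keywords:** operator learning, kernel methods, posterior variance, out-of-distribution detection, Gaussian width

## 1. Introduction

Surrogate models are queried at inputs that nobody has simulated, so their users need to know when a query has left the range of the training data. Kernel methods for operator learning (Batlle et al., 2024; Mora et al., 2025) supply a natural test. Given training inputs $x_1,\dots,x_N$, a scalar operator kernel $\lambda$ and a nugget $\theta\ge0$, the posterior variance is

$$
\sigma_N^2(x)=\min_{c\in\mathbb R^N}\Big\{\Big\|\lambda_x-\sum_ic_i\lambda_{x_i}\Big\|_\lambda^2+\theta|c|^2\Big\},\tag{1}
$$

where $\lambda_x=\lambda(x,\cdot)$ and $\|\cdot\|_\lambda$ is the norm of the reproducing kernel Hilbert space (RKHS). Sharma et al. (2026, Section 4.8) evaluate (1) for the $C^4$ Matérn kernel on incompressible flow benchmarks. They find far larger values on out-of-distribution (OOD) inputs than on in-distribution inputs. Each of those benchmarks has at most three continuous input parameters, whereas a turbulent field has very many active modes. How much of the signal survives for such inputs, and what controls it?

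The known results describe two extremes. In a fixed dimension, a bump function shows that the variance at a small distance $\delta$ from the data is at least $c\,\delta^{2\nu}$, with $c$ depending on the dimension. Versions of this fact appear as strong local nondeterminism (Pitt, 1978; Luan and Xiao, 2012), lower bounds for the power function (Schaback, 1995), the no-empty-ball property (Vazquez and Bect, 2010) and the separating property (De Vito et al., 2014). It is one reason to prefer Matérn kernels to the Gaussian kernel (Karvonen and Oates, 2026). In infinite dimensions, by contrast, Brownian motion is determined by its values on a ball (Lévy, 1962), and isotropic processes on the Hilbert sphere are determined by their values on an open set (Berman, 1980).

Mean width and intrinsic volumes have been used in two related extremal problems. They bound the maximal energy of signed measures (Carando et al., 2015) and the magnitude of a convex body (Meckes, 2020). Those bounds are analogues of our lower bound, and their sharpness is shown there for special bodies.

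In this work, we give a two-sided formula that covers every convex support, every test input, every shape parameter and every dimension. We know of no earlier published estimate with this uniformity. Section 2 states the formula and sets up the tools, Section 3 proves it, Section 4 applies it to random training sets and turbulent inputs, and Section 5 discusses its limits.

## 2. A Dimension-Free Formula for the Posterior Variance

We first describe the setting (Section 2.1) and the result (Section 2.2), and then the objects used in the proof (Sections 2.3–2.5).

### 2.1 Overview of the setting

Let $\mathcal X$ be a real separable Hilbert space, of finite or infinite dimension, with norm $|\cdot|$ and closed balls $B(x,r)$. We consider kernels $\lambda(x,y)=\phi(|x-y|)$ of the form (Schoenberg, 1938)

$$
\phi(r)=\int_0^\infty e^{-s^2r^2/2}\,\rho(ds),\tag{2}
$$

where $\rho$ is a probability measure on $(0,\infty)$. The Matérn kernel corresponds to

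$$
\rho(ds)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,\epsilon^{2\nu}s^{-1-2\nu}e^{-\epsilon^2/(2s^2)}\,ds.\tag{3}
$$

For $\nu=5/2$, the function $3\phi(r)=e^{-\epsilon r}(3+3\epsilon r+\epsilon^2r^2)$ is the operator kernel of Sharma et al.

For $A\subset\mathcal X$, let $\sigma_A(x)$ be the RKHS distance from $\lambda_x$ to $\operatorname{span}\{\lambda_y:y\in A\}$. It is continuous in $x$ and decreases as $A$ grows. When $A$ is the support of the training distribution, $\sigma_A^2$ is the limit of (1); see Corollary 1.

The *Gaussian width* $w(A)$ is the supremum of $\mathbb E\max_{y\in T}\langle g,y\rangle$ over finite sets $T\subset A$, where $g$ is a standard Gaussian vector in $\operatorname{span}T$.

### 2.2 Contribution

For a nonempty closed convex set $K$, define the *effective distance* $r_K(x)$ by

$$
\delta=\operatorname{dist}(x,K),\qquad w_x=w\big(K\cap B(x,2\delta)\big),\qquad r_K(x)=\frac{\delta^2}{\delta+w_x},\tag{4}
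$$

with $r_K(x)=0$ if $\delta=0$ or $w_x=\infty$.

**Theorem 1 (Posterior variance outside a convex support).** *Let $\nu>0$ be a noninteger. There are $c_\nu,C_\nu>0$, depending only on $\nu$, with the following property. For every $\mathcal X$, every nonempty closed convex $K\subset\mathcal X$, every $\epsilon>0$ and every $x$ in the closed affine hull of $K$, the Matérn kernel satisfies*

$$
c_\nu\min\{1,\epsilon\, r_K(x)\}^{2\nu}\le\sigma_K^2(x)\le C_\nu\min\{1,\epsilon\, r_K(x)\}^{2\nu}.\tag{5}
$$

*For an arbitrary $x\in\mathcal X$, let $x'$ be its projection onto that hull. Then $\sigma_K^2(x)$ is within absolute constant factors of $1-\phi(|x-x'|)+\sigma_K^2(x')$.*

The lower bound uses a bump function on a random projection. Most of the work is in the upper bound, for which we build a predictor in four stages.

1. A separated subset of $K$ lets us synthesize oscillations in the scale variable $s$ of (2) (Lemma 1).
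2. Generic chaining extends these oscillations to frequencies of order $w(K)$ (Lemma 2).
3. Superposing them gives a filter that keeps small $s$ and rapidly suppresses large $s$ (Lemma 3).
4. The filtered process is extrapolated to $x$ by a Taylor polynomial (Theorem 3).

### 2.3 Prediction scale by scale

The main arguments take place in $\mathbb R^d$, with constants independent of $d$. Let $g$ be a standard Gaussian vector, and write $\|\cdot\|_q$ for the $L^q$ norm in $g$. Put

$$
e_y(s)=e^{is\langle g,y\rangle},\qquad e_\mu(s)=\int e_y(s)\,\mu(dy).
$$

For compact $K$, let $V(K)$ be the space of all $e_\mu$ with $\mu$ a finite complex measure on $K$. The product of elements of $V(K)$ and $V(K')$ lies in $V(K+K')$. Since the kernel is real and continuous, (2) gives

$$
\sigma_K^2(x)=\inf_{P\in V(K)}\int_0^\infty\|e_x(s)-P(s)\|_2^2\,\rho(ds).\tag{6}
$$

For a probability measure $\mu$, a vector $z\in\mathbb C^d$ and $q\ge2$,

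$$
\|e_\mu(s)\|_q^q\le\|e_\mu(s)\|_2^2=\iint e^{-s^2|y-y'|^2/2}\,\mu(dy)\mu(dy'),\qquad \|e_z(s)\|_q=e^{qs^2|\operatorname{Im}z|^2/2}.\tag{7}
$$

Fix $p\ge8$. Give the bounded functions $G:(0,\infty)\to L^p$ the norm $\sup_s\|G(s)\|_p$, and let $d_K(G)$ be the distance from $G$ to $V(K)$. This is a continuous seminorm. For a probability measure $\mu$ on $K'$ and $\alpha>0$,

$$
d_{K+K'}(Ge_\mu)\le d_K(G),\qquad d_{\alpha K}\big(G(\alpha\,\cdot)\big)=d_K(G).\tag{8}
$$

An *$(H,a)$-packing* is a set of $4^H$ points $y_l$ with mutual distances in $[a,8a]$. Suppose $\mu$ is the average of probability measures $\mu_l$ on the balls $B(y_l,a/4)$. The double integral in (7) is then at most $4^{-H}+e^{-s^2a^2/8}$, so

$$
\|e_\mu(s)\|_{2p}\le2e^{-H/(16p)}\qquad\text{for }s\ge s_*:=\sqrt H/a.\tag{9}
$$

**A note on constants:** In Lemmas 1–3, all constants and all thresholds implicit in "sufficiently large" depend only on $p$. The letters $c$ and $C$ may change from line to line.

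### 2.4 Waves and their range

A *wave* is a function

$$
W(t)=\int_{[1,3]}J_0(tr)\,\tau(dr),\tag{10}
$$

where $J_0$ is the Bessel function and $\tau$ is an $L^{2p}$-valued measure with total mass $1$ and total variation at most $C_0$. Thus $W$ is entire, $W(0)=1$, and $\|W(t)\|_{2p}\le C_0e^{3|\operatorname{Im}t|}$.

For a probability measure $\mu$ on $K$, the *range at level $n$* is

$$
\ell_n(K;W,\mu)=\sup\Big\{\ell\ge0:\ d_K\big(W(t\,\cdot)e_\mu\big)\le e^{-\kappa2^n}\text{ for all }t\in[0,\ell]\Big\}.
$$

The constants $C_0\ge1$ and $0<\kappa\le1/(32p)$ are fixed in the proof of Lemma 1. Let $L_n(K)\in[0,\infty]$ be the supremum of the ranges over all $W$ and $\mu$. It is nonincreasing in $n$, and $L_n(\alpha K)=\alpha L_n(K)$ by (8).

### 2.5 Cited tools

**Random projections** (Gordon, 1988, with Gaussian concentration). Let $S$ be a finite set of unit vectors, and let $\mathbf G$ have $k$ independent standard Gaussian rows. With probability at least $1/2$, we have $\min_{y\in S}|\mathbf Gy|\ge\sqrt k-w(S)-3$.

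**Hypercontractivity** (Nelson, 1973). The Ornstein–Uhlenbeck operator with correlation $\alpha$ maps $e^{\langle g,z\rangle-z\cdot z/2}$ to the same expression with $\alpha z$ in place of $z$. For $q\ge2$ and $\alpha^2=1/(q-1)$, it is a contraction from $L^2$ to $L^q$.

**The two-constants theorem** (Ransford, 1995, Section 4.3). Let $\omega$ be the harmonic measure of the slit $[0,1]$ in the slit unit disc, extended by $1$ on the slit. Then $\omega(z)\to1$ as $z\to0$, and $\omega\ge\vartheta$ on $|z|\le1/2$ for an absolute $\vartheta>0$. Let $G$ be entire with values in a Banach space, and let $d$ be a continuous seminorm, so that $\log d(G)$ is subharmonic. If $d(G)\le A_1$ on the slit and $d(G)\le A_2$ on the disc, then $d(G(z))\le A_1^{\omega(z)}A_2^{1-\omega(z)}$ for $|z|<1$.

**The growth condition** (Talagrand, 2014, Theorem 2.3.16 with $r=4$, combined with the generic chaining bound). Let $T\subset\mathbb R^d$ be finite. Let $F_0\ge F_1\ge\dots\ge0$ be functions of the nonempty subsets of $T$, nondecreasing under inclusion. Suppose that

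$$
F_k\Big(\bigcup_lA_l\Big)\ge c_*a2^{k/2}+\min_lF_{k+1}(A_l)\tag{11}
$$

whenever $k\ge0$, $\{y_l\}\subset T$ is a $(2^k,a)$-packing, and $\emptyset\ne A_l\subset T\cap B(y_l,a/4)$. Then $w(T)\le C(F_0(T)/c_*+\operatorname{diam}T)$, with $C$ absolute.

## 3. Variance theorems and extrapolation rates

We prove (i) a lower bound for arbitrary sets, (ii) three lemmas that construct the filter, and (iii) an upper bound for all kernels of the form (2). Theorem 1 then follows.

**Theorem 2 (Lower bound for arbitrary sets).** *Let $A\subset\mathcal X$ be nonempty, let $\delta=\operatorname{dist}(x,A)>0$, and let $S=\{(y-x)/|y-x|:y\in A\}$. For the Matérn kernel with any $\nu>0$,*

$$
\sigma_A^2(x)\ge c_\nu\min\Big\{1,\frac{\epsilon\delta}{1+w(S)}\Big\}^{2\nu}.
$$

*Proof.* We may assume that $A$ is finite and $x=0$. Put $k=\lceil(2w(S)+6)^2\rceil$, and let $g_0,\dots,g_k$ be independent standard Gaussian vectors. By Gordon's theorem, the event

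$$
\mathcal E=\Big\{\max_{1\le j\le k}|\langle g_j,y\rangle|\ge\delta/2\ \text{ for all }y\in A\Big\}
$$

has probability at least $1/2$.

Fix a smooth characteristic function $f$ supported in $(-1/2,1/2)$. Let $\xi_1,\dots,\xi_k$ have characteristic function $f$, and let $U$ have density $1/(u\log2)$ on $[1,2]$, with all variables independent. Set

$$
\Omega=U\Big(\epsilon g_0+\delta^{-1}\sum_{j=1}^k\xi_jg_j\Big).
$$

On $\mathcal E$, we have $|\mathbb E_\xi e^{i\langle\Omega,y\rangle}|=\prod_j|f(U\langle g_j,y\rangle/\delta)|=0$ for every $y\in A$. Jensen's inequality therefore gives, for all coefficients $c_y$,

$$
\mathbb E\Big|1-\sum_{y\in A}c_ye^{i\langle\Omega,y\rangle}\Big|^2\ge\frac12 .
$$

The vector $\Omega$ has the law of $UYg$, where $Y=(\epsilon^2+|\xi|^2/\delta^2)^{1/2}$ and $g$ is independent of $(U,\xi)$. The density of $UY$ is $\mathbb P(s/2\le Y\le s)/(s\log2)$. It vanishes for $s<\epsilon$. Since $\xi_1$ has all moments, Markov's inequality bounds it by $C_\nu(\epsilon^2+k/\delta^2)^\nu s^{-1-2\nu}$. It is thus at most $C_\nu(1+k/(\epsilon\delta)^2)^\nu$ times the density (3). The claim follows from (6). ∎

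The first lemma produces a wave from a packing. Its opening step mirrors the proof that lattice Gaussians are sub-Gaussian (Banaszczyk, 1995).

**Lemma 1 (Waves from packings).** *Let $H=2^n$ with $n$ sufficiently large. If a compact convex set $K$ contains an $(H,a)$-packing, then $a\sqrt H\le C_1L_n(K)$, where $C_1\ge1$.*

*Proof.* **Step 1: nearly orthogonal directions.** Let $\{y_l\}$ be the packing, and put $\beta=H/(64a^2)$. Let $y_*$ maximize $Z(y)=\sum_le^{-\beta|y_l-y|^2}$ over $\mathbb R^d$. The first-order condition shows that $y_*\in K$, and $Z(y_*)\ge Z(y_1)\ge4^He^{-H}\ge2$.

Let $Y$ equal $y_l-y_*$ with probability $e^{-\beta|y_l-y_*|^2}/Z(y_*)$. The inequality $Z(y_*+u/(2\beta))\le Z(y_*)$ reads

$$
\mathbb Ee^{\langle u,Y\rangle}\le e^{|u|^2/(4\beta)}.
$$

At most one value of $Y$ has norm less than $a/2$, and its probability is at most $1/2$. Let $\pi$ be the law of $Y/|Y|$ conditioned on $|Y|\ge a/2$. Then

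$$
\int\cosh\langle u,v\rangle\,\pi(dv)\le1+2\,\mathbb E\big[\cosh\langle2u/a,Y\rangle-1\big]\le e^{128|u|^2/H}.\tag{12}
$$

By convexity, $y_*+\alpha v\in K$ for $v\in\operatorname{supp}\pi$ and $0\le\alpha\le a/2$.

**Step 2: a slowly varying entire function.** Define

$$
\Psi(\zeta)=\int\cos\big(\sqrt{2\zeta}\,\langle g,v\rangle\big)\,\pi(dv),\qquad R(\zeta)=e^\zeta\Psi(\zeta).
$$

Gaussian integration gives $\|R(\zeta)\|_2^2=\iint\cosh(2|\zeta|\langle v,v'\rangle)\,\pi(dv)\pi(dv')$. By hypercontractivity and (12),

$$
\|R(\zeta)\|_{2p}\le\|R((2p-1)\zeta)\|_2\le e^{|\zeta|^2/h},\qquad h:=H/(1024p^2).
$$

Hence the $j$th Taylor coefficient of $R$ has norm at most $r^{-j}e^{r^2/h}$ for every $r>0$.

Let $R_*$ be the Taylor polynomial of $R$ of degree $\lfloor h/16\rfloor$. For $|\zeta|\le h/8$, the choice $r=2|\zeta|$ gives $\|R_*(\zeta)\|_{2p}\le2e^{4|\zeta|^2/h}$. For $|\zeta|\ge h/8$, the choice $r=h/4$ gives the bound $2(8e|\zeta|/h)^{h/16}\le2e^{|\zeta|/2}$. Thus

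$$
\|R_*(\zeta)\|_{2p}\le2\exp\min\{4|\zeta|^2/h,\ |\zeta|/2\}\qquad(\zeta\in\mathbb C).\tag{13}
$$

The choice $r=h/4$ also gives

$$
\|R(\zeta)-R_*(\zeta)\|_{2p}\le2e^{-h/16}\qquad(|\zeta|\le h/30).\tag{14}
$$

**Step 3: the wave.** For $u\in\mathbb C^2$, put $b(u)=300(u_1^2+u_2^2)/h$ and

$$
E(u)=e^{-b(u)}R_*\big(u_1+iu_2+b(u)\big).
$$

If $|\zeta|\le r_1+r_2$ with $r_1,r_2\ge0$, the minimum in (13) is at most $36r_1^2/h+3r_2/4$. To see this, treat $r_1\le r_2/2$ and $r_1>r_2/2$ separately. Taking $r_1=\sqrt2|u|$ and $r_2=300|u|^2/h$ yields

$$
\|E(u)\|_{2p}\le2\exp\big((-3|\operatorname{Re}u|^2+597|\operatorname{Im}u|^2)/h\big).
$$

Shifting the contour in the Fourier integral gives, with absolute constants,

$$
E(u)=\int_{\mathbb R^2}e^{iu\cdot\xi}\widehat E(\xi)\,d\xi,\qquad\|\widehat E(\xi)\|_{2p}\le Che^{-ch|\xi|^2}.
$$

The measure $\widehat E(\xi)\,d\xi$ has total mass $E(0)=1$. Its total variation is bounded by an absolute constant, which we take as $C_0$. Move all its mass outside the unit disc to the origin. On $\mathbb R^2$, this changes $E$ by at most $Ce^{-ch}$ in $L^{2p}$. Let $\tau$ be the image of the modified measure under $\xi\mapsto|\xi-(0,2)|\in[1,3]$. The wave $W(t)$ in (10) is then the mean, over the real circle $|u|=t$, of $e^{-2iu_2}$ times the modified $E$.

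Let $W^\circ(t)$ be the same mean without the modification and with $R$ in place of $R_*$. By (14),

$$
\|W(t)-W^\circ(t)\|_{2p}\le Ce^{-cH}\qquad(0\le t\le cH).\tag{15}
$$

With $\zeta=u_1+iu_2$, the integrand defining $W^\circ(t)$ is $e^{\bar\zeta}\Psi(\zeta+300t^2/h)$, and $\bar\zeta=t^2/\zeta$ on the circle. Substituting $\zeta=t^2z$ and using Cauchy's theorem, we obtain for every $r>0$

$$
W^\circ(t)=\frac1{2\pi i}\oint_{|z|=r}e^{1/z}\,\Psi\big(t^2(z+300/h)\big)\,\frac{dz}z.\tag{16}
$$

**Step 4: the range.** Let $\mu$ be the uniform measure on the packing. For $v\in\operatorname{supp}\pi$, consider the entire function

$$
G_v(\alpha)=\mathbf 1_{\{s\le s_*\}}\,e_\mu\,e_{y_*+\alpha v}.
$$

For $\alpha\in[0,a/2]$, the untruncated product lies in $V(2K)$, so (9) gives $d_{2K}(G_v(\alpha))\le2e^{-H/(16p)}$. For complex $\alpha$, (7) gives $d_{2K}(G_v(\alpha))\le e^{pH|\alpha|^2/(2a^2)}$. Apply the two-constants theorem on the disc $|\alpha|\le2\eta a$. For a small enough constant $\eta\le1/4$, there is $c_1>0$ with

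$$
d_{2K}(G_v(\alpha))\le2e^{-\vartheta H/(16p)+2p\eta^2H}\le2e^{-2c_1H}\qquad(|\alpha|\le\eta a).
$$

Take $r=1/(c_1H)$ in (16). This writes $W^\circ(ts)$ as a mixture of the functions $e_{\alpha v}(s)$ with $\alpha^2=2t^2(z+300/h)$. The mixing measure does not depend on $s$ and has total variation at most $e^{c_1H}$. If $t\le c\,a\sqrt H$ with $c$ small, then $|\alpha|\le\eta a$, and so

$$
d_{2K}\big(\mathbf 1_{\{s\le s_*\}}W^\circ(t\,\cdot)\,e_\mu e_{y_*}\big)\le2e^{-c_1H}.
$$

Now use (15) for $s\le s_*$, and use (9) with Hölder's inequality for $s>s_*$. We get

$$
d_{2K}\big(W(t\,\cdot)\,e_\mu e_{y_*}\big)\le Ce^{-c_2H}\qquad(0\le t\le c\,a\sqrt H).
$$

Fix $\kappa=\min\{c_2/2,\,1/(32p)\}$. For large $n$, it follows that $2L_n(K)=L_n(2K)\ge c\,a\sqrt H$. ∎

A single packing may capture only a small part of the width. The next lemma adds up the contributions of all levels. It trades accuracy for range, as in Beurling's quasi-analyticity theorem (Koosis, 1988, Chapter VII).

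**Lemma 2 (Range comparable to width).** *Let $K$ be a convex polytope with $\operatorname{diam}K\le1$ and with $w=w(K)$ sufficiently large. Then there is $H=2^n\ge cw^2$ such that $L_n(K)\ge cw$ and $K$ contains an $(H,a)$-packing with $a\ge cw^2/H$.*

*Proof.* Let $T$ be the vertex set, so that $w(T)=w$. Let $a_k\le1$ be the largest $a$ for which $T$ contains a $(2^k,a)$-packing, with $a_k=0$ if there is none. We first show that, for all sufficiently large $n$,

$$
w\le C\Big(1+L_n(K)+\sum_{k<n}a_k2^{k/2}\Big).\tag{17}
$$

**Step 1: the functionals.** We may assume $L_n(K)<\infty$. Choose $n_1\ge n$ with $a_k=0$ for all $k>n_1$. For $n\le k\le n_1$, let $q_k$ be the least number $2^j$, $j\in\mathbb Z$, with $2^j\ge L_k(K)$. Put $q_k=0$ if $L_k(K)=0$ or $k>n_1$.

On each maximal block of indices where $q_k$ has a constant positive value $q$, fix a wave $W$ and a probability measure $\mu_0$ on $K$ whose range at the last level of the block exceeds $q/2$. For $k$ in the block and nonempty $A\subset T$, put

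$$
\Lambda_k(A)=\sup_\mu\ \ell_k(2K;W,\mu_0*\mu),
$$

where $\mu$ runs over the probability measures on $A$. By (8), we have $q_k/2\le\Lambda_k(A)\le2q_k$. Put $\Lambda_k=0$ when $q_k=0$, and define

$$
F_k=\Lambda_k+4q_k\quad(k\ge n),\qquad F_k=6q_n+\sum_{j=k}^{n-1}a_j2^{j/2}\quad(k<n).
$$

These functionals are nondecreasing under inclusion. They are nonincreasing in $k$, because at the end of a block

$$
F_{k+1}(A')\le6q_{k+1}\le3q_k\le F_k(A)-q_k\qquad\text{for all }A,A'.\tag{18}
$$

**Step 2: the growth condition.** Consider a family as in (11), and write $H=2^k$ within this step. For $k<n$, inequality (11) holds with $c_*=1$. For $k\ge n$, Lemma 1 gives $a\sqrt H\le C_1q_k$, so (18) settles the case $q_{k+1}<q_k$.

Suppose instead that $k$ and $k+1$ lie in the same block. Take any $\ell$ with $q_k/4\le\ell<\min_l\Lambda_{k+1}(A_l)$. Choose $\mu_l$ on $A_l$ with $\ell_{k+1}(2K;W,\mu_0*\mu_l)>\ell$, and let $\mu$ be their average. Since $d_{2K}$ is a seminorm,

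$$
d_{2K}\big(W(t\,\cdot)e_{\mu_0}e_\mu\big)\le e^{-2\kappa H}\qquad(0\le t\le\ell).
$$

Let $G(t)=\mathbf 1_{\{s\le s_*\}}W(t\,\cdot)e_{\mu_0}e_\mu$. For real $t$, the discarded part has norm at most $2C_0e^{-2\kappa H}$ by (9).

Put $\varrho=a\sqrt H/(4C_1)\le\ell$. Then $d_{2K}(G)\le3C_0e^{-2\kappa H}$ on $[\ell-\varrho,\ell]$. On the disc $|t-\ell|\le\varrho$, we have $d_{2K}(G)\le C_0e^{3s_*\varrho}\le C_0e^H$. Since $\omega(z)\to1$ at the tip of the slit, the two-constants theorem gives $c_3>0$ with

$$
d_{2K}(G(t))\le3C_0e^{-3\kappa H/2}\qquad(\ell\le t\le\ell+c_3\varrho).
$$

After restoring the discarded part, the bound is $5C_0e^{-3\kappa H/2}$, which is at most $e^{-\kappa H}$ for large $n$. Hence $\Lambda_k(\bigcup_lA_l)\ge\ell+c_3\varrho$. Letting $\ell$ increase proves (11) with $c_*=\min\{1,c_3\}/(4C_1)$. Talagrand's theorem now gives (17).

**Step 3: the level.** Let $n_0$ be the largest integer with $2^{n_0/2}\le\gamma w$, where $\gamma$ is a small constant. Then

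$$
\sum_{k\ge0}\min\{1,2^{n_0-k}\}\,2^{k/2}\le6\gamma w.
$$

Suppose that $a_k<2^{n_0-k}$ for all $k\ge n_0$. The constant functionals $F_k=\sum_{j\ge k}a_j2^{j/2}$ satisfy (11), so $w\le C(1+6\gamma w)$. This is false for small $\gamma$ and large $w$.

There is therefore a first $n\ge n_0$ with $a_n\ge2^{n_0-n}$. For this $n$, (17) gives $w\le C(1+L_n(K)+6\gamma w)$, and so $L_n(K)\ge cw$ if $\gamma$ is small. The other two claims follow from $2^{n_0}\ge\gamma^2w^2/2$. ∎

We now turn the waves into a filter. Its decay, of polynomial order about $w^2$, is what makes Theorem 1 independent of the thickness of $K$.

**Lemma 3 (Low-pass filter).** *Let $K$ be as in Lemma 2, with $0\in K$ and $w$ sufficiently large. There are an integer $D\in[cw^2,w^2]$ and $P\in V(3K)$ such that, for all $s>0$,*

$$
\|1-P(s)\|_{p/4}\le C\min\{1,s/w\}^{1/2},\qquad\|P(s)\|_{p/2}\le C\min\{1,\sqrt D/(6s)\}^D.
$$

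*Proof.* Take $H=2^n$ and $a$ from Lemma 2. Choose $W$ and $\mu_0$ with $\ell_n(K;W,\mu_0)>4\ell$, where $\ell=cw$. For a small constant $\eta$ to be fixed, put

$$
D=\lfloor\eta w^2\rfloor,\qquad s_0=\sqrt D/36,\qquad M=\lfloor\ell s_0/68\rfloor,\qquad\Pi(s)=\max\{1,s/(6s_0)\}^D.
$$

For large $w$, we have $H\ge cD/\eta$ and $M\ge cD/\sqrt\eta\ge D$. The constants in Steps 1–3 do not depend on $\eta$.

**Step 1: an ideal filter.** Fix a smooth $\varphi:\mathbb R^2\to[0,1]$ that equals $1$ on $|\xi|\le4$ and $0$ on $|\xi|\ge5$. Let $Z\in\mathbb R^2$ have independent coordinates with density proportional to $\operatorname{sinc}^{2M}(24z/s_0)$. Its characteristic function is supported in the disc of radius $48\sqrt2M/s_0\le\ell$. The bounds $\operatorname{sinc}\ge1/2$ on $[-1,1]$ and $|\operatorname{sinc}z|\le1/|z|$ give

$$
\mathbb P(|Z|>r)\le2\big(s_0/(4r)\big)^M.
$$

Define $\psi$ by $\int\psi(u)e^{iu\cdot\xi}\,du=\mathbb E\varphi((\xi+Z)/s_0)$. Then $\psi$ is supported in $|u|\le\ell$, and $\int|\psi|\le C$. Put

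$$
\chi(s)=\int_{\mathbb R^2}\psi(u)\,W(|u|s)\,du.
$$

By (10), $\chi(s)$ is obtained by averaging $\mathbb E\varphi((\xi+Z)/s_0)$ over the circle $|\xi|=sr$ and integrating against $\tau(dr)$. Hence $\|\chi(s)\|_p\le C_0$ for all $s$, and

$$
\|\chi(s)-1\|_p\le C4^{-M}\ \ (s\le s_0),\qquad\Pi(s)\|\chi(s)\|_p\le C4^{-M}\ \ (s\ge6s_0).\tag{19}
$$

Let $\alpha\in[1/4,1]$. Since $\alpha K\subset K$, (8) gives $d_K(W(t\,\cdot)e_{\mu_0}(\alpha\,\cdot))\le e^{-\kappa H}$ for $0\le t\le\ell$. The map $t\mapsto W(t\,\cdot)$ is norm continuous for $t>0$, because $J_0$ vanishes at infinity. Integrating against $\psi$, we get

$$
d_K\big(\chi\,e_{\mu_0}(\alpha\,\cdot)\big)\le Ce^{-\kappa H}.\tag{20}
$$

**Step 2: decay of the error.** Let $Y_0,Y_1,\dots$ be independent and uniform on the packing. Let $\mu_1$ be the law of $\sum_j32^{-j}Y_j$, a measure on $2K$. Two sequences that first differ at index $j$ have sums at distance at least $32^{-j}a/2$.

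Put $q=pD/2$. For small $\eta$, we have $32^{2q}\le4^H/2$. Using (7) and $e^{-y}\le(q/y)^q$,

$$
\|e_{\mu_1}(s)\|_p^p\le\sum_{j\ge0}4^{-Hj}\exp\big(-32^{-2j}s^2a^2/8\big)\le2\big(8q/(sa)^2\big)^q.
$$

Since $D/a\le C\eta H$, it follows for small $\eta$ and $\alpha\in[1/4,1]$ that

$$
\Pi(s)\,\|e_{\mu_1}(\alpha s)\|_p\le2(48\sqrt p/a)^D\le2e^{\kappa H/2}.\tag{21}
$$

**Step 3: removing the smoothing.** Let $d^\Pi$ be the distance to $V(3K)$ in the norm $\sup_s\Pi(s)\|\cdot\|_{p/2}$. Consider the entire function

$$
G(\alpha)=\mathbf 1_{\{s\le6s_0\}}\,\chi\,e_{\mu_0*\mu_1}(\alpha\,\cdot).
$$

Multiply an approximant from (20) by $e_{\mu_1}(\alpha\,\cdot)\in V(2K)$. Hölder's inequality, (21) and (19) give

$$
d^\Pi(G(\alpha))\le C\big(e^{-\kappa H/2}+4^{-M}\big)\qquad(1/4\le\alpha\le1).
$$

For $|\alpha|\le1$, (7) gives $d^\Pi(G(\alpha))\le Ce^{CD}$. Apply the two-constants theorem on the disc with center $1/4$ and radius $3/4$. For $\eta$ small enough,

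$$
d^\Pi(G(0))\le C\big(e^{-\kappa H/2}+4^{-M}\big)^\vartheta e^{CD}\le Ce^{-D}.
$$

Fix such an $\eta$. Since $G(0)=\mathbf 1_{\{s\le6s_0\}}\chi$, there is $P\in V(3K)$ with

$$
\Pi(s)\|P(s)\|_{p/2}\le C\ \ (s>0),\qquad\|P(s)-1\|_{p/2}\le Ce^{-D}\ \ (0<s\le s_0).
$$

Letting $s\to0$ shows that the number $P(0)$ is $1+O(e^{-D})$. Dividing by it, we may assume $P(0)=1$.

**Step 4: small $s$.** For fixed $g$, the bounded function $s\mapsto P(s)$ on $\mathbb R$ has spectrum in $[-\Gamma,\Gamma]$, where $\Gamma=1+3\max_{y\in K}|\langle g,y\rangle|$. Let $f$ be a fixed Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Then $P=P*\Gamma f(\Gamma\,\cdot)$, so

$$
|P'(s)|\le C\Gamma^2\int_{\mathbb R}\frac{|P(s-t)|}{1+t^2}\,dt.
$$

Gaussian concentration gives $\|\Gamma\|_p\le Cw$, and $P(-s)$ has the same law as $P(s)$. Hence $\|P'(s)\|_{p/4}\le Cw^2$. For $s\le s_0$, we conclude that

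$$
\|1-P(s)\|_{p/4}\le C\min\{w^2s,e^{-D}\}\le C(s/w)^{1/2}.
$$

For $s\ge s_0$ the constant bound suffices, since $s_0\ge cw$. ∎

**Theorem 3 (Upper bound for all radial kernels).** *For every integer $m\ge1$, there are constants $w_m$ and $C_m$ with the following property. Let $K$ be a convex polytope with $0\in K$, $\operatorname{diam}K\le1$ and $w=w(K)\ge w_m$. Let $x\in\operatorname{span}K$ with $|x|\le1$. Then every kernel of the form (2) satisfies*

$$
\sigma_K^2(x)\le C_m\int_0^\infty\min\{1,s/w\}^{2m}\,\rho(ds).
$$

*Proof.* Apply Lemma 3 with $p=16m$ to $K_0=K/(6m+1)$, and put $Q=1-(1-P)^{2m}\in V(6mK_0)$. Since $|Q|\le C|P|(1+|P|)^{2m-1}$, Hölder's inequality gives

$$
\|1-Q(s)\|_2\le C\min\{1,s/w\}^m,\qquad\|Q(s)\|_4\le C\min\{1,\sqrt D/(6s)\}^D.
$$

Let $T_D(s)=\sum_{j<D}(is\langle g,x\rangle)^j/j!$. Taylor's theorem, $\|\langle g,x\rangle\|_{4D}\le2\sqrt D$ and $D!\ge(D/e)^D$ give

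$$
\|e_x(s)-T_D(s)\|_4\le(6s/\sqrt D)^D.
$$

Write $e_x-QT_D=(1-Q)e_x+Q(e_x-T_D)$. For $w_m$ large we have $D\ge m$, and so

$$
\|e_x(s)-Q(s)T_D(s)\|_2\le C\min\{1,s/w\}^m.
$$

It remains to show that $QT_D$ is a limit of elements of $V(K)$ in the norm of (6). By convexity, $x=t(y-y')$ for some $t>0$ and $y,y'\in K_0$. For $0<h\le1/D$, put

$$
\Delta_h=t\,(e_{hy}-e_{hy'})/h\in V(hK_0).
$$

Then $Q\Delta_h^j\in V(K)$ for $j<D$. Moreover, $\Delta_h(s)\to is\langle g,x\rangle$ as $h\to0$, and $|\Delta_h(s)|\le|s\langle g,x\rangle|$. The norm $\|Q(s)(s\langle g,x\rangle)^j\|_2$ is bounded in $s$, so dominated convergence applies. ∎

*Proof of Theorem 1.* First let $x$ lie in the closed affine hull of $K$. We may assume $\delta>0$. Let $y_0$ be the point of $K$ nearest to $x$, and put $K'=K\cap B(x,2\delta)$.

**Lower bound.** Translate so that $x=0$. For $y\in K$, the nearest-point property gives $|y-y_0|\le|y|$. Hence $y'=y_0+\delta(y-y_0)/|y|$ lies in $K'$, and

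$$
\frac y{|y|}=\frac{y_0}{|y|}+\frac{y'-y_0}\delta.
$$

The first term lies on a fixed segment of length one. Thus $w(S)\le1+w_x/\delta$ in Theorem 2, which gives the lower bound in (5).

**Upper bound.** Both sides of (5) are unchanged if we dilate the space and divide $\epsilon$ by the same factor. We may therefore assume $y_0=0$ and $\delta=1/4$, so that $\operatorname{diam}K'\le1$.

The set $K'$ contains $K\cap B(0,\delta)$, so it has the same span as $K$. Choose points $x_j\to x$ with $|x_j|\le1$, and polytopes $K_j\subset K'$ with $0\in K_j$, $x_j\in\operatorname{span}K_j$ and $w(K_j)\to w_x$. Since $\sigma_K$ is continuous and $\sigma_K\le\min\{1,\sigma_{K_j}\}$, it suffices to prove

$$
\sigma_{K_j}^2(x_j)\le C_\nu\,\epsilon^{2\nu}\,(1+w(K_j))^{-2\nu}.\tag{22}
$$

Let $m=\lceil\nu\rceil$, so that $m-1<\nu<m$. By (3), we have $\rho(ds)\le C_\nu\epsilon^{2\nu}s^{-1-2\nu}ds$. If $w(K_j)\ge w_m$, Theorem 3 gives (22).

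Otherwise, predict $e_{x_j}$ by its Taylor polynomial $T_m$, of degree $m-1$. Since $m-1<\nu$, the difference quotients above show that $T_m$ is a limit of elements of $V(K_j)$. Its error at scale $s$ is at most $C\min\{s^m,s^{m-1}\}$. The square of this error has $\rho$-integral at most $C_\nu\epsilon^{2\nu}$, which proves (22).

**Points off the hull.** Let $x''=2x'-x$. The function $\lambda_x-\lambda_{x''}$ vanishes on $K$, so it is orthogonal to every $\lambda_y$ with $y\in K$. Projecting $\lambda_x$ onto it gives

$$
\sigma_K^2(x)\ge\tfrac12\big(1-\phi(2|x-x'|)\big)\ge\tfrac12\big(1-\phi(|x-x'|)\big).
$$

Together with $|\sigma_K(x)-\sigma_K(x')|^2\le2(1-\phi(|x-x'|))$, this proves the last claim. ∎

## 4. Results

We apply Theorem 1 to training distributions. The results are analytical; no numerical experiments are reported. The kernel is Matérn, with $\epsilon$ and a noninteger $\nu$ fixed.

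### 4.1 Random training sets

**Corollary 1 (The large-data limit).** *Let $x_1,x_2,\dots$ be independent samples from a distribution with support $K$, and fix $\theta\ge0$. Almost surely, $\sigma_N^2(x)$ decreases to $\sigma_K^2(x)$ for every $x$. Moreover, with $\delta=\operatorname{dist}(x,K)$,*

$$
\sigma_N^2(x)\ge c_\nu\min\big\{1,\ \epsilon\delta/\sqrt{1+\log N}\big\}^{2\nu}.
$$

*Proof.* By (1), $\sigma_N^2$ is nonincreasing and at least $\sigma_K^2$. Almost surely, every open set that meets $K$ contains infinitely many samples. Given a finite predictor on $K$, split each coefficient equally among many nearby samples. This changes the RKHS error arbitrarily little and makes $\theta|c|^2$ arbitrarily small. The last bound is Theorem 2 with $w(S)\le\sqrt{2\log N}$. ∎

### 4.2 Inputs with independent bounded modes

Let $(u_j)$ be orthonormal, and let $\alpha_j\asymp j^{-\beta}$ with $\beta>1/2$. Random series whose coefficients are independent normals truncated to $[-1,1]$ have support

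$$
K_n=\Big\{\sum_{j\le n}\xi_j\alpha_ju_j:\ |\xi_j|\le1\Big\},\qquad n\le\infty.
$$

**Corollary 2 (Rates for power-law inputs).** *Let $x$ lie in the closed span of $K_n$, at distance $\delta>0$ from $K_n$.*

1. *If $\beta>1$ and $n=\infty$, then $\sigma_{K_n}^2(x)\asymp\delta^{4\nu\beta/(2\beta-1)}$, uniformly over $x$ with $\delta\le1$.*
2. *If $\delta$ is fixed and $n\to\infty$, then $\sigma_{K_n}^2(x)\asymp n^{-2\nu(1-\beta)}$ for $\beta<1$, and $\sigma_{K_n}^2(x)\asymp(\log n)^{-2\nu}$ for $\beta=1$. In both cases $\sigma_{K_\infty}(x)=0$.*

*Proof.* Choose $J$ with $\sum_{j>J}\alpha_j^2\le\delta^2$. From the point of $K_n$ nearest to $x$, each coordinate $j\in(J,n]$ can move a distance $\alpha_j$ in at least one direction. The resulting box lies in $K_n\cap B(x,2\delta)$. Conversely, the first $J$ coordinates of $K_n\cap B(x,2\delta)$ lie in a ball of radius $2\delta$. Hence

$$
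\frac1{\sqrt{2\pi}}\sum_{J<j\le n}\alpha_j\le w_x\le2\delta\sqrt J+\sum_{J<j\le n}\alpha_j.
$$

For the first claim, take $J\asymp\delta^{-2/(2\beta-1)}$. Then $w_x\asymp J^{1-\beta}$ and $r_{K_n}(x)\asymp J^{-\beta}$. For the second, keep $J$ fixed. Now apply Theorem 1. ∎

The boundary exponent thus rises from the classical value $2\nu$ to $4\nu$ as $\beta$ decreases from $\infty$ to $1$.

### 4.3 Turbulent input spectra

Take the $u_j$ to be real divergence-free Fourier modes on $\mathbb T^d$, ordered by wavenumber, with the $L^2$ norm. An energy spectrum proportional to $k^{-q}$ corresponds to $\beta=(q+d-1)/(2d)$. For $\nu=5/2$ and a fixed distance from the support, Corollary 2 gives the following orders.

| Input spectrum | $\beta$ | Limiting OOD variance with $n$ modes |
|---|---|---|
| 3D, $k^{-5/3}$ | $11/18$ | $n^{-35/18}$ |
| 2D, $k^{-3}$ | $1$ | $(\log n)^{-5}$ |

These are the two power laws that Sharma et al. build into their output kernel. If fields with either spectrum are used as inputs, the limiting OOD signal tends to zero as more modes are resolved.

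## 5. Discussion

Theorem 1 identifies what the Matérn posterior variance measures outside a convex training support. Within the affine hull, it is the distance $\delta$ divided by the local complexity $1+w_x/\delta$. This complexity is bounded for supports of bounded dimension, which is consistent with the strong signal observed by Sharma et al. In general, the variance at such a point remains comparable to the prior variance exactly when $\epsilon\gtrsim(\delta+w_x)/\delta^2$. Nearly flat kernels, which those authors found most accurate, therefore weaken the signal by a known amount.

The upper bound needs a hypothesis such as convexity. For an orthonormal sequence $A=\{u_j\}$ and $x=2u_1-u_2$, the local width is infinite, yet $\sigma_A(x)>0$. Indeed, conditioning on $s$ and the first two Gaussian coordinates maps all the $e_{u_j}$ into a three-dimensional space that does not contain $e_x$. The restriction to noninteger $\nu$ enters only when $w_x/\delta$ is bounded. For integer $\nu$, the same proof with $m=\nu+1$ gives (5) whenever $w_x\ge C_\nu\delta$.

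Finally, the upper bound concerns the large-data limit at a fixed shape parameter. Its constants are large, and the coefficients of the predictor are not controlled. By Corollary 1, the variance at an OOD point decays no faster than a power of $\log N$, so a finite training set may retain a useful signal. We have not determined how many samples are needed to reach the level in (5).
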